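# The Exact Worst-Case Ratio of Planning Ahead Against Attackers with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LEAD game of Fang, Stone and Tambe, a defender repeatedly faces boundedly rational attackers who remember her last $\Gamma$ strategies. Their planner PA-M-$\gamma$ optimizes the next $M$ rounds with discount factor $\gamma$, plays one round, and plans again. For all $1\le\Gamma<M$, we determine its worst-case long-run approximation ratio in normalized utility, assuming that each planning problem is solved exactly. We show that: (i) the ratio is exactly $\gamma^\Gamma-\gamma^M$; (ii) if arbitrary positive weights replace the powers of $\gamma$, the best ratio is the maximum of an explicit polynomial and equals $1-(4+o(1))\Gamma/M$ as $M/\Gamma\to\infty$; and (iii) one game defeats all weights in any given compact family, so tuning within the family after seeing the game does not improve these bounds. For $\Gamma=1$, the hard games have one patroller and no scheduling constraints. For $\Gamma\ge2$, the exact bounds use finite strategy sets, while the asymptotic bound in (ii) also holds without scheduling constraints.

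**Keywords:** Security Games, Bounded Memory, Receding Horizon, Approximation Ratio

## 1 Introduction

Poachers learn of a change in patrols only after a delay, and a defender who plans ahead can exploit this. Fang, Stone and Tambe [3,4] modeled the situation as a repeated game and proposed two planners. FixedSequence-M (FS-M) repeats the best cycle of $M$ strategies. They proved that it earns a $1-\Gamma/M$ fraction of the optimum in the long run. PlanAhead-M (PA-M) optimizes the next $M$ rounds and executes only the first. They observed that PA-2 can postpone a reward indefinitely, and introduced a discount factor $\gamma$ as a remedy. The resulting algorithm PA-M-$\gamma$ did well in their experiments, but came with no guarantee.

This paper determines how far that remedy can go. First, we show that the worst-case ratio of PA-M-$\gamma$ is exactly $\gamma^\Gamma-\gamma^M$. Without discounting, no horizon gives a positive ratio. The best discount factor loses a $(1+o(1))\frac{\Gamma}{M}\ln\frac M\Gamma$ fraction of the optimum as $M/\Gamma\to\infty$.

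Second, we allow any fixed positive weights on the $M$ planned rounds and find the best possible ratio. Better weights remove the logarithm, but none reach the guarantee of FS-M. The smallest loss is asymptotically $4\Gamma/M$.

Third, our lower bounds survive tuning. Given a compact family of weights, such as the discount factors in $[0.01,1]$, we construct one game on which every member is held to its bound.

For $\Gamma=1$, the positive results are closely related to known bounds for Halpern iteration (see Section 8). Our main contributions are the matching lower bounds on the utility actually earned, their realization by attackers in the LEAD model, and the exact dependence on $\Gamma$. For $\Gamma\ge2$, the exact lower bounds use a finite strategy set, as the model permits. The asymptotic ones also hold without scheduling constraints.

## 2 Motivating Example

Example 1 shows the obstacle that every weighting faces. It specifies utilities directly. Later sections derive them from attacker behavior.

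*Example 1.* A ranger faces poachers with a one-round memory. She can run a routine patrol, a raid, or a remote patrol. After a routine patrol, another routine patrol yields $0.26$ and a raid yields $0.5$. A remote patrol yields $1$ if the previous patrol was also remote. All other combinations yield $0$.

The ranger has just run a routine patrol and uses PA-2-$\frac12$. Raiding now scores $0.5$, and so does running two remote patrols. One more routine patrol followed by a raid scores $0.26+0.25=0.51$. She therefore runs the routine patrol and faces the same choice again. She earns $0.26$ per round when she could earn $1$. The raid acts as a *bait*: it appears in every plan and is never executed.

## 3 Problem Setting and Weighted Planning

Definition 1 recalls the model of [3], whose attackers follow the SUQR model [9]. Throughout, $1\le\Gamma<M$.

**Definition 1.** *A LEAD game has $T$ rounds, $N$ targets, $K$ patrollers and $L$ attackers. Target $i$ has payoffs $R_i^d>P_i^d$ and $R_i^a>P_i^a$. In round $t$ the defender chooses $c^t$ from a compact set $C\subseteq\{c\in[0,1]^N:\sum_i c_i=K\}$. The attackers hold the belief $\eta^t=\sum_{\tau=0}^\Gamma\alpha_\tau c^{t-\tau}$, where $\alpha$ is a probability vector and $c^t=c^0$ for $t\le0$. An attacker with parameter vector $\omega$ attacks target $i$ with probability*

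$$q_i(\omega,\eta^t)\propto\exp(\omega_1\eta_i^t+\omega_2R_i^a+\omega_3P_i^a).$$

*The defender's expected utility is $E^t=\sum_{l,i}q_i(\omega^l,\eta^t)\,\big(c_i^tR_i^d+(1-c_i^t)P_i^d\big)$.*

The defender knows all parameters. The game has *no scheduling constraints* if $C$ is the whole set above. We write $e_i$ for the $i$-th unit vector and $|\cdot|$ for the Euclidean norm.

Following [3], ratios refer to normalized utility. Let $U^t\in[0,1]$ be $E^t/L$ after the affine rescaling that sends the smallest payoff to $0$ and the largest to $1$. In our constructions these payoffs are already $0$ and $1$. Let $U$ be the average of $U^t$ over the $T$ rounds, and let $U^{opt}$ be its maximum.

Let $g$ be the supremum of the long-run average utilities of cyclic profiles. Repeating an optimal profile changes only its first $\Gamma$ utilities, so

$$U^{opt}\le g+\Gamma/T.\tag{1}$$

In particular, $U^{opt}\to g$ as $T\to\infty$.

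**Definition 2.** *A weight vector is $w=(w_0,\dots,w_{M-1})$ with $w_0=1$ and all $w_k>0$. In each round $t\le T-M$, the planner PA-M-$w$ chooses a plan $(c^t,\dots,c^{t+M-1})$ that maximizes the score $\sum_kw_kU^{t+k}$, and plays $c^t$. Its worst-case ratio is the infimum of $\liminf_{T\to\infty}U/U^{opt}$ over games with memory length $\Gamma$ and $g>0$, initial beliefs, and ways of breaking ties.*

Play in the last $M$ rounds does not affect our results. PA-M-$\gamma$ is the case $w_k=\gamma^k$ with $0<\gamma\le1$. We number the positions of a plan from $0$ to $M-1$.

Let $\mathcal P=\{p:1\ge p_0\ge\dots\ge p_{M-2}\ge0\}$, with the convention $p_{M-1}=0$. Define

$$\Pi_k=p_0p_1\cdots p_{k-1},\qquad F(p)=\sum_{k=\Gamma}^{M-1}(1-p_{k-\Gamma})\,\Pi_k,\qquad F^*(\Gamma,M)=\max_{p\in\mathcal P}F(p).$$

Call $w$ *regular* if its successive discount factors $p_k=w_{k+1}/w_k$ form a point of $\mathcal P$. In that case $w_k=\Pi_k$, and we write $F(w)$ for $F(p)$. Geometric weights are regular, with $F(w)=\gamma^\Gamma-\gamma^M$.

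**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $\Gamma$, $M$ | Memory length and planning horizon |
| $g$ | Optimal long-run normalized utility |
| $w_k$ | Weight on position $k$ of a plan |
| $F^*$ | Maximum of $F$ over $\mathcal P$ |
| $\bar F(w)$ | $F(w)$ if $w$ is regular, and $F^*$ otherwise |

## 4 A Guarantee for Planning

**Theorem 1.** *In every LEAD game with memory length $\Gamma$, PA-M-$w$ with regular $w$ achieves $U\ge F(w)\,U^{opt}-3M/T$.*

The idea is to use the optimal score as a potential. In the next round, the defender could follow her old plan for a random time and then switch to a good cycle. We choose this time so that the old plan keeps exactly its old weights.

*Proof of Theorem 1:* Let $V_t$ be the optimal score in round $t<T-M$. Let $b_0=U^t,b_1,\dots,b_{M-1}$ be the utilities of the chosen plan. Fix a cyclic profile with long-run average $g'$.

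Since $p\in\mathcal P$, there is a random variable $J\in\{0,\dots,M-1\}$ with $\Pr[J>k]=p_k$. Consider the following plan for round $t+1$. At positions $k<J$, follow the remainder of the old plan. From position $J$ on, follow the cycle, starting at an independent uniformly random phase.

At position $k$, this plan earns $b_{k+1}$ if $k<J$. It earns $g'$ in expectation if $k\ge J+\Gamma$, and at least $0$ otherwise. Hence

$$V_{t+1}\ge\sum_{k=0}^{M-2}w_kp_kb_{k+1}+g'\sum_{k=\Gamma}^{M-1}w_k(1-p_{k-\Gamma})=V_t-U^t+F(w)\,g'.$$

Let $g'\to g$ and sum over $t<T-M$. Since $0\le V_t\le M$, we get $TU\ge(T-M-1)F(w)g-M$. The theorem follows from (1), $\Gamma+1\le M$, and the bound $F\le1$ proved next. □

**Lemma 1.** *We have $0<F^*<1-\Gamma/M$, and $F^*=F(w)$ for some regular $w$.*

*Proof:* Taking $p_0=\dots=p_{M-2}=1/2$ shows that $F^*>0$.

For any $p\in\mathcal P$, the $M$ numbers $d_i=(1-p_i)\Pi_i$ sum to $1$. The $M-\Gamma$ terms $f_k=(1-p_k)\Pi_{k+\Gamma}$ of $F$ satisfy $f_k\le d_i$ whenever $k\le i\le k+\Gamma$. Thus, if $n(s)$ of the $d_i$ exceed $s$, then at most $\max\{n(s)-\Gamma,0\}\le(1-\Gamma/M)\,n(s)$ of the $f_k$ exceed $s$. Integrating over $s>0$ gives $F\le1-\Gamma/M$. Equality would force every $d_i$ and every $f_k$ to be $1/M$. But then $f_0=d_0\Pi_\Gamma\le d_0p_0<1/M$.

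Finally, suppose a maximizer has its first zero at $p_j$, with $j\le M-2$. Since $F^*>0$, we have $j\ge\Gamma$ and $p_{j-\Gamma}<1$. Raising $p_j$ to $p_{j-1}$ makes the term containing $\Pi_{j+1}$ positive and changes no other term. This contradicts maximality. □

## 5 Limits of Planning

We now show that Theorem 1 is tight and that irregular weights cannot beat $F^*$. We begin with $\alpha_0=0$ and $\Gamma=1$. Lemmas 2 and 3 are proved for every $\Gamma$, for use in Section 6.

**Theorem 2.** *Let $\Gamma=1$, let $\mathcal W$ be a compact set of weight vectors, and let $\varepsilon>0$. There is a LEAD game with $\alpha_0=0$, one patroller and no scheduling constraints in which, for all sufficiently large $T$, every PA-M-$w$ with $w\in\mathcal W$ has*

$$U\le(\bar F(w)+\varepsilon)\,U^{opt}.$$

*This holds under any tie-breaking, when $c^0$ is any pure strategy or the MAXIMIN strategy. All attackers have $\omega_1<0$ and $\omega_2,\omega_3>0$.*

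MAXIMIN is the initial belief used in the experiments of [3]. The proof has three steps. We find a bait for each $w$, build an abstract game that leads each planner to its own bait, and realize that game with SUQR attackers.

### 5.1 Baits

A bait is a sequence of utilities $a\in[0,1]^{M-1}$. For $0\le j\le M-1$, define

$$A_j(w,a)=\sum_{k<j}w_ka_k+\sum_{k=j+\Gamma}^{M-1}w_k,\qquad B(w,a)=\sum_{k=0}^{M-2}w_{k+1}a_k.$$

Here $A_j$ is the score of following the bait for $j$ rounds, losing $\Gamma$ rounds, and then earning $1$ per round. Earning $r$ now and starting the bait in the next round scores $r+B$. The threshold above which postponement wins is therefore

$$G(w)=\max\Big\{0,\ \min_a\max_j\big(A_j(w,a)-B(w,a)\big)\Big\}.$$

The function $G$ is continuous.

**Lemma 2.** *For every weight vector, $G(w)\le\bar F(w)$.*

*Proof:* If $w$ is regular, take $a_k=w_{k+\Gamma}/w_k$, where $w_k=0$ for $k\ge M$. Every $A_j$ then equals $\sum_{k\ge\Gamma}w_k$, and $B=\sum_kp_kw_{k+\Gamma}$. Their difference is $F(w)$.

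For general $w$, the minimax theorem gives a random variable $J\in\{0,\dots,M-1\}$ with

$$\min_a\max_j(A_j-B)=\min_a\mathbb E[A_J-B].$$

Now define $p\in\mathcal P$ by $p_k=\Pr[J>k]$, and put $\ell_k=\max\{w_{k+1}-p_kw_k,0\}$. The coefficient of $a_k$ in the expectation is $p_kw_k-w_{k+1}$, so the minimum is

$$\sum_{k=\Gamma}^{M-1}w_k(1-p_{k-\Gamma})-\sum_{i=0}^{M-2}\ell_i.\tag{2}$$

Iterating $w_{k+1}\le p_kw_k+\ell_k$ gives $w_k\le\Pi_k+\sum_{i<k}\ell_i\,p_{i+1}\cdots p_{k-1}$. Since $1-p_{k-\Gamma}\le1-p_k$, the first sum in (2) is at most

$$F(p)+\sum_{i=0}^{M-2}\ell_i\sum_{k=i+1}^{M-1}(1-p_k)\,p_{i+1}\cdots p_{k-1}.$$

Each inner sum telescopes to $1$. Thus (2) is at most $F(p)\le F^*$. □

### 5.2 One game for all weights

A bait that traps one planner may be taken immediately by another. We therefore first sort the planners with a menu of nearly equal options.

**Definition 3.** *A tree game is a finite rooted tree with a prize $z(y)\in(0,1]$ at each node. In each round the defender moves to any node. A move is a break if the new node is not a child of the previous one. She earns the prize of the new node if none of her last $\Gamma$ moves, including the current one, is a break. Otherwise she earns $0$.*

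A break at position $j$ thus forfeits positions $j,\dots,j+\Gamma-1$. A plan is *$\sigma$-optimal* if its score is within $\sigma$ of the maximum. A defender is $\sigma$-optimal if she always plays the first move of such a plan.

**Lemma 3.** *For every compact set $\mathcal W$ of weight vectors and every $\varepsilon>0$, there are a tree game, $\sigma>0$ and $T_0$ such that, for all $w\in\mathcal W$:*

*(a) some cyclic profile has long-run average at least $1-\varepsilon$;*

*(b) from any history, a $\sigma$-optimal defender averages at most $G(w)+\varepsilon$ over $T\ge T_0$ rounds;*

*(c) a $\sigma$-optimal plan that starts with a break has no second break.*

*Proof:* By Lemmas 1 and 2, we may assume $G+\varepsilon<1$. Choose $0<\mu\le\varepsilon/5$ no larger than any weight occurring in $\mathcal W$. Let $S=\max_{w\in\mathcal W}\sum_kw_k$, and write $\hat w=w/|w|$.

For each $v\in\mathcal W$, put $r^v=G(v)+3\mu$. Choose a bait $a^v\in(0,1)^{M-1}$ with $A_j(v,a^v)-B(v,a^v)\le G(v)+\mu$ for all $j$. Since $w=\hat w/\hat w_0$, uniform continuity gives $\delta>0$ such that $v,w\in\mathcal W$ and $|\hat w-\hat v|\le2\delta$ imply

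$$A_j(w,a^v)\le r^v+B(w,a^v)-\mu\ \text{ for all }j,\qquad r^v\le G(w)+4\mu.\tag{3}$$

Choose a finite set $\mathcal V\subseteq\mathcal W$ such that every $\hat w$ is within $\delta$ of some $\hat v$ with $v\in\mathcal V$. Put $\xi=\mu/(2S)$. Choose integers $H\ge\max\{M/\xi,\Gamma/\varepsilon\}$ and $n\ge4(H+M)/\mu$, and let $\theta_i=\min\{i/H,1\}$.

The tree begins with a *trunk*, a path of $H$ nodes with prize $1$. At its last node there is one branch for each $v\in\mathcal V$, consisting of:

- a *menu*, a path of $M$ nodes with prizes $1-\xi+\xi\hat v_k$ for $k=0,\dots,M-1$;
- a *spine* $s_1,\dots,s_n$ that continues this path, where $s_i$ has prize $1-\theta_i+\theta_ir^v$;
- a *side path* of $M-1$ nodes below each $s_i$, with prizes $1-\theta_i+\theta_ia_k^v$ for $k=0,\dots,M-2$.

Repeating the trunk earns $1-\Gamma/H$, which proves (a). Let $\bar z<1$ be the largest prize off the trunk, and choose

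$$0<\sigma<\min\{\mu(1-\bar z),\ \mu/2,\ \xi\delta^2\}.$$

Fix $w\in\mathcal W$, write $W=\sum_kw_k$, and follow a $\sigma$-optimal defender from any break.

*Every break leads to the trunk.* A plan that starts with a break scores at most $\sum_{k\ge\Gamma}w_k$. Moving to the root and following the trunk attains this score. So a $\sigma$-optimal plan of this kind earns $1$ at every position $k\ge\Gamma$. A second break at position $j\ge1$ would forfeit position $\max\{j,\Gamma\}$, so there is none. This proves (c). The plan ends on the trunk and hence lies entirely on it. After the break, at least $M-1$ trunk nodes remain ahead.

*There is no break from a trunk or menu node.* From such a node there is a path of $M$ further nodes with prizes at least $1-\xi$, because $\theta_M\le\xi$. Whatever the history, following it scores at least

$$(1-\xi)\sum_{k\ge\Gamma-1}w_k\ge\sum_{k\ge\Gamma}w_k+\mu/2.$$

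*The defender selects a suitable branch.* At the last trunk node, her last $\Gamma-1$ moves contain no break. A plan containing a break scores at most $W-\mu$. The other plans are the menus. Menu $v$ scores

$$(1-\xi)W+\xi|w|\big(1-|\hat w-\hat v|^2/2\big)\ge W-\mu/2.$$

Since $|w|\ge1$, the chosen branch satisfies $|\hat w-\hat v|^2\le\delta^2+2\sigma/\xi\le4\delta^2$. So (3) holds for it.

*The defender follows the whole spine.* Suppose she is at $s_i$ with $i<n$. Put

$$Z_i=\theta_i\big(r^v+B(w,a^v)\big)+(1-\theta_i)W.$$

Moving to $s_{i+1}$ and then taking its side path scores $Z_{i+1}\ge Z_i-S/H\ge Z_i-\mu/2$. Any plan with a different first move follows the side path of $s_i$ for some $j\in\{0,\dots,M-1\}$ moves and then breaks. Its score is at most

$$\sum_{k<j}w_k(1-\theta_i+\theta_ia_k^v)+\sum_{k\ge j+\Gamma}w_k\le\theta_iA_j(w,a^v)+(1-\theta_i)(W-\mu)\le Z_i-\mu.$$

Hence she moves to $s_{i+1}$.

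Consecutive breaks are therefore at least $n$ rounds apart. In each such stretch, all but at most $2H+2M$ rounds yield $r^v$, so the average is at most $G(w)+4.5\mu$. The stretches before the first break and after the last one are no longer than the number of nodes. This proves (b). □

### 5.3 Realization by SUQR attackers

Let $\Gamma=1$. Number the nodes of a tree game $1,\dots,N$ so that the parent $\pi(y)$ of each node $y\ne1$ precedes it. For $\lambda>0$ and probability vectors $\eta,c$, define

$$u_\lambda(\eta,c)=\sum_{y=2}^Nz(y)\,e^{-\lambda(1-\eta_{\pi(y)}+\eta_y)}\,c_y.$$

As $\lambda\to\infty$, $u_\lambda(e_x,e_y)$ tends to the tree-game utility $u(x,y)$ of moving from $x$ to $y$.

**Lemma 4.** *For fixed $\lambda$, there are LEAD games indexed by $b>0$, of the kind described in Theorem 2, in which $e^{-\lambda}E^t\to u_\lambda(c^{t-1},c^t)$ uniformly as $b\to\infty$. Their MAXIMIN strategies tend to $e_1$.*

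*Proof:* Use the nodes as targets, with

$$P_i^d=0,\qquad R_i^d=e^{b(i-N)},\qquad R_i^a=\tfrac12(1+i/N),\qquad P_i^a=\tfrac12(1-i^2/N^2).$$

For each $y\ge2$, write $x=\pi(y)$ and $d=y-x$. Create $n_y=\lceil z(y)e^{b(N-(x+y)/2)}\rceil$ attackers with parameters $\omega=(-\lambda,\,2Nbx/d,\,N^2b/d)$. For these attackers, $q_i$ is proportional to $\exp(-\lambda\eta_i-b(i-x)^2/(2d))$. Target $x$ dominates the denominator as $b\to\infty$. So, uniformly in $\eta$,

$$q_i=(1+o(1))\,e^{\lambda(\eta_x-\eta_i)}\,e^{-b(i-x)^2/(2d)}.$$

The identity $i-\frac{(i-x)^2}{2d}=\frac{x+y}2-\frac{(i-y)^2}{2d}$ gives

$$n_y\,q_i\,R_i^d=(1+o(1))\,z(y)\,e^{\lambda(\eta_x-\eta_i)}\,e^{-b(i-y)^2/(2d)}.$$

Only $i=y$ survives in the limit. Multiplying by $e^{-\lambda}c_i$ and summing over $i$ and $y$ proves the first claim. The MAXIMIN strategy maximizes $\min_iR_i^dc_i$, so it has $c_i\propto e^{-bi}$. □

It remains to show that mixed strategies do not let the defender escape.

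*Proof of Theorem 2:* Apply Lemma 3 with a small $\varepsilon'>0$. Let $S=\max_{w\in\mathcal W}\sum_kw_k$ and $\zeta=\min\{\varepsilon',\sigma/(4S)\}$. In the definition of $u_\lambda$, perturb the prizes slightly so that they are positive and pairwise distinct. Let $\mathcal N_x=\{c\in C:c_x\ge1-\kappa\}$. Take the perturbation small, $\lambda$ large, and then $\kappa\in(0,1/2)$ small, so that

$$|u_\lambda(\eta,c)-u(x,y)|\le\zeta\quad\text{for }\eta\in\mathcal N_x,\ c\in\mathcal N_y,\tag{4}$$

$$u_\lambda(\eta,e_y)\ne u_\lambda(\eta,e_{y'})\quad\text{for }\eta\in\mathcal N_x\text{ and distinct children }y,y'\text{ of }x.\tag{5}$$

Fix $w\in\mathcal W$ and a previous strategy $\eta\in\mathcal N_x$. Let $(c^{(0)},\dots,c^{(M-1)})$ maximize the score under $u_\lambda$. We claim that $c^{(0)}=e_y$, where $y$ starts a $\sigma/2$-optimal plan from $x$ in the tree game.

Draw nodes $y_k$ independently from the distributions $c^{(k)}$. The function $u_\lambda$ is convex in its first argument and linear in its second. By Jensen's inequality, sampling does not decrease the expectation of any term of the score. Hence every pure plan in the support is also a maximizer, and equality holds in every term. By (4), all these pure plans are $\sigma/2$-optimal in the tree game.

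Suppose $c^{(0)}$ has two nodes $y\ne y'$ in its support. Fix $y_1,\dots,y_{M-1}$ in the later supports. Equality at position $1$, together with strict convexity of the exponential, gives

$$u_\lambda(e_y,e_{y_1})=u_\lambda(e_{y'},e_{y_1}).$$

So neither $y$ nor $y'$ is the parent of $y_1$, and both plans break at position $1$. By Lemma 3(c), both $y$ and $y'$ are children of $x$. The two plans have equal scores and equal terms at all positions $k\ge1$. Their terms at position $0$ are therefore equal, contradicting (5). This proves the claim.

Now take the games of Lemma 4. For all large $b$, all $w\in\mathcal W$, all $x$ and all $\eta\in\mathcal N_x$, every optimal plan starts in some $\mathcal N_y$, where $y$ starts a $\sigma$-optimal tree plan from $x$. To see this, suppose there are counterexamples with $b\to\infty$. Pass to a subsequence on which $x$ is constant and $w$, $\eta$ and the plan converge. By uniform convergence, the limit plan is optimal under $u_\lambda$. By the claim, it starts with $e_y$, where $y$ starts a $\sigma/2$-optimal tree plan for the limit weights. That tree plan is $\sigma$-optimal for all nearby weights, and the first strategies eventually lie in $\mathcal N_y$. This is a contradiction.

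Fix such a $b$, large enough that $e^{-\lambda}E^t$ is within $\zeta$ of $u_\lambda$ and MAXIMIN lies in $\mathcal N_1$. By induction, $c^t\in\mathcal N_{y^t}$ for $t\le T-M$, where $(y^t)$ is the play of a $\sigma$-optimal defender in the tree game. Measure utility by $e^{-\lambda}E^t$, a fixed positive multiple of $U^t$. By Lemma 3 and (4), the planner averages at most $G(w)+3\varepsilon'+O(1/T)$. The optimum is at least $1-3\varepsilon'-O(1/T)$. For small $\varepsilon'$, Lemma 2 completes the proof. □

## 6 General Case and Extensions

We now turn to arbitrary memory lengths.

**Theorem 3.** *Let $1\le\Gamma<M$, let $\mathcal W$ be a compact set of weight vectors, and let $\varepsilon>0$. There are two LEAD games with the following properties, for all sufficiently large $T$, all $w\in\mathcal W$ and any tie-breaking.*

*(i) The first has a finite strategy set, one attacker, identical payoffs at all targets, $\alpha_0=0$, and $\alpha_\tau\propto2^{-\tau}$ for $1\le\tau\le\Gamma$. From every initial belief, $U^{opt}\ge1-\varepsilon$ and PA-M-$w$ has $U\le\bar F(w)+\varepsilon$.*

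*(ii) The second has one patroller, no scheduling constraints and $\alpha_\Gamma=1$. Put $m=\lceil M/\Gamma\rceil$. From a pure or MAXIMIN initial belief, PA-M-$w$ has $U/U^{opt}\le F^*(1,m)+\varepsilon$. If $w_k=\gamma^k$ with $\gamma\le1$, it has $U/U^{opt}\le\gamma^\Gamma-\gamma^{\Gamma m}+\varepsilon$.*

For (i), we create one target for each possible history. We arrange that the target which appears least covered is the one naming the true history.

*Proof of Theorem 3:* (i) Apply Lemma 3 with $\varepsilon/2$, and let $Y$ be the node set. A history is $h\in Y^\Gamma$, where $h_\tau$ was played $\tau$ rounds ago. Let $u(h,y)$ be the utility of playing $y$ after $h$. A path in a tree does not repeat a node, so $u(h,h_\tau)=0$. The vectors $\nu_h=\sum_\tau\alpha_\tau e_{h_\tau}\in\mathbb R^Y$ are distinct, because $\alpha_1,\dots,\alpha_\Gamma$ have distinct subset sums.

Create one target for each history and $K=2|Y|^\Gamma$ filler targets. All rewards are $1$ and all penalties are $0$. Fix a small $\kappa\in(0,1/2)$. For each node $y$, the set $C$ contains the strategy $c(y)$ with

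$$c_h(y)=(1-2\kappa)\,u(h,y)+\kappa\,|\nu_h-e_y|^2\in[0,1].$$

It covers each filler with probability $1-\sum_hc_h(y)/K\ge1/2$, so its total coverage is $K$.

After the true history $f$, the belief at target $h$ is

$$\eta_h=(1-2\kappa)\sum_\tau\alpha_\tau u(h,f_\tau)+\kappa\big(|\nu_h-\nu_f|^2+1-|\nu_f|^2\big).$$

The first term is nonnegative and vanishes at $h=f$. The second is uniquely minimized at $h=f$, where it is at most $\kappa$. So $f$ is the unique target with the smallest believed coverage.

As $\omega_1\to-\infty$, the attacker chooses $f$ with probability tending to $1$, and the utility of $c(y)$ tends to $c_f(y)$. There are finitely many histories. We can therefore fix $\omega_1$ so that every such utility is within $3\kappa$ of $u(f,y)$. If $6\kappa S\le\sigma$, then in rounds $\Gamma+1,\dots,T-M$ the planner is a $\sigma$-optimal defender in the tree game. Taking also $3\kappa<\varepsilon/2$, Lemmas 2 and 3 give (i).

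(ii) When $\alpha_\Gamma=1$, the utility $U^t$ depends only on $c^{t-\Gamma}$ and $c^t$. Both the game and the score split into independent parts, one for each residue of $t$ modulo $\Gamma$. On each part, PA-M-$w$ acts as a memory-one planner with horizon $m\ge2$ and weights $(w_0,w_\Gamma,\dots,w_{(m-1)\Gamma})$. Apply Theorem 2 to the compact set of these vectors. Geometric weights remain geometric, with factor $\gamma^\Gamma$. □

## 7 The Best Weights

**Theorem 4.** *Let $1\le\Gamma<M$ and $m=\lceil M/\Gamma\rceil$.*

*(i) For regular $w$, the worst-case ratio of PA-M-$w$ is exactly $F(w)$. For PA-M-$\gamma$ it is $\gamma^\Gamma-\gamma^M$. This is largest at $\gamma=(\Gamma/M)^{1/(M-\Gamma)}$, where it equals*

$$\Big(1-\frac\Gamma M\Big)\Big(\frac\Gamma M\Big)^{\Gamma/(M-\Gamma)}.$$

*(ii) The best worst-case ratio over all weight vectors is exactly $F^*(\Gamma,M)$, which is less than $1-\Gamma/M$.*

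*(iii) We have $F^*(1,M)=\varphi_M$, where $\varphi_1=0$ and $\varphi_{j+1}=(1+\varphi_j)^2/4$. For every $\Gamma$,*

$$\frac4{m+3+\ln m}\le1-\varphi_m\le1-F^*(\Gamma,M)\le\frac{4\Gamma}{M+1}.$$

*Proof:* Parts (i) and (ii) follow from Theorem 1, Theorem 3(i) and Lemma 1. The best $\gamma$ is found by differentiation.

For $\Gamma=1$, we have $F(p_0,p_1,\dots)=p_0\big(1-p_0+F(p_1,\dots)\big)$. By induction, the maximum over $[0,1]^{M-1}$ is $\varphi_M$, attained at $p_k=(1+\varphi_{M-1-k})/2$. This point lies in $\mathcal P$, because the sequence $\varphi_j$ increases and stays below $1$.

The numbers $x_j=4/(1-\varphi_j)$ satisfy $x_1=4$ and $x_{j+1}=x_j+1+1/(x_j-1)$. Thus $x_j\ge j+3$, and

$$x_m\le m+3+\sum_{j=1}^{m-1}\frac1{j+2}\le m+3+\ln m.$$

This is the first inequality. The second follows by comparing Theorem 1 with Theorem 3(ii) for optimal weights.

For the third, take $w_k=\frac{(M-k)(M-k+1)}{M(M+1)}$, extended by zero for $k\ge M$. These weights are regular, with $1-p_k=2/(M-k+1)$. The differences $w_k-w_{k+1}$ are nonincreasing, and they equal $\frac{2(M-k)}{M(M+1)}$ for $k<M$. Since $\sum_k(1-p_k)w_k=1$,

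$$1-F(w)=\sum_{k=0}^{M-1}(1-p_k)(w_k-w_{k+\Gamma})\le\sum_{k=0}^{M-1}\frac{2}{M-k+1}\cdot\frac{2\Gamma(M-k)}{M(M+1)}\le\frac{4\Gamma}{M+1}.\qquad\square$$

For games without scheduling constraints, Theorems 2 and 3(ii) give the same exact ratios when $\Gamma=1$, and the same exact ratio for PA-M-$\gamma$ when $\Gamma$ divides $M$. For every $\Gamma$ they give the same asymptotic losses, both for the best $\gamma$ and for the best weights. Table 2 lists some values.

**Table 2.** Long-run worst-case ratios for $\Gamma=1$.

| Planner | $M=2$ | $M=3$ | $M=4$ | $M=10$ |
|---|---|---|---|---|
| PA-M without discount | 0 | 0 | 0 | 0 |
| PA-M-$\gamma$ with the best $\gamma$ | 0.250 | 0.385 | 0.472 | 0.697 |
| PA-M-$w$ with the best $w$ | 0.250 | 0.391 | 0.483 | 0.722 |
| FS-M (guarantee from [3]) | 0.500 | 0.667 | 0.750 | 0.900 |

## 8 Related Work

The model and both planners are due to Fang, Stone and Tambe [3], whose conference paper [4] introduced the name green security games. Clerici et al. [1] study cyclic and greedy policies for linear bandits with memory. We know of no earlier approximation ratio for PA-M-$\gamma$.

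Endless postponement is known in economic model predictive control from the examples of Müller and Grüne [8]. It is also central to the time-inconsistent planning model of Kleinberg and Oren [6]. Schwenkel et al. [12,11] show, under dissipativity and controllability assumptions, that linear and more general discounts make the loss vanish as the horizon grows. They compare discount functions numerically. Theorem 4 identifies the best one in the worst case for our model.

The closest quantitative results concern Halpern iteration. For $\Gamma=1$, PA-M-$w$ is the greedy policy after $M-1$ steps of the iteration $X^i=p_{M-1-i}\mathcal TX^{i-1}$, where $X^0=0$ and $\mathcal T$ is the Bellman operator. When all $p_k\le1$, this is Halpern iteration, also called anchored value iteration. Its $O(1/M)$ residual bound is due to Sabach and Shtern [10]. Contreras and Cominetti [2] obtained a recursion equivalent to that for $\varphi_M$ when optimizing the residual bound for general nonexpansive maps. The guarantee for $\Gamma=1$ should be credited in substance to this line of work. However, a large residual for a nonexpansive map does not imply that any policy loses utility.

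For weakly communicating Markov decision processes, Lee and Ryu [7] bound the policy loss by $8\|X^0-h\|_\infty/M$, where $h$ solves the average-reward Bellman equation. Their schedule corresponds to the quadratic weights used above. Their lower bound covers a wider class of methods, but it has constant $1$ and concerns the residual.

Our results show that their constant $8$ is asymptotically sharp for policy loss, under every anchoring schedule. A tree game with $\Gamma=1$ is a deterministic decision process with rewards in $[0,1]$ in which every state is reachable in one move. So $h$ has span at most $1$ and can be shifted to satisfy $\|h\|_\infty\le1/2$. By Lemmas 2 and 3, every schedule loses at least $1-\varphi_M-2\varepsilon$ on some such game, and $1-\varphi_M=(4-o(1))/M$.

The menu in Lemma 3 and the coverage vectors in Theorem 3(i) use the classical spherical and quadratic scoring rules; see [5].

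## 9 Conclusion

For all $1\le\Gamma<M$, we have (i) found the exact worst-case ratio of PA-M-$\gamma$; (ii) found the best ratio attainable with fixed positive weights, which is always below the guarantee of FS-M; and (iii) shown that tuning within a compact family does not improve these bounds.

The hard games are large. Those of Theorem 2 also have widely varying stakes and a very small optimal utility, so they do not conflict with the good performance on random games reported in [3]. For $\Gamma\ge2$ without scheduling constraints, we have determined the best ratio only asymptotically. Its exact value remains open.

## References

1. G. Clerici, P. Laforgue, and N. Cesa-Bianchi. Linear bandits with memory: from rotting to rising. arXiv:2302.08345, 2023.
2. J. P. Contreras and R. Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Mathematical Programming*, 199, 2023.
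3. F. Fang, P. Stone, and M. Tambe. Designing defender strategies against frequent adversary interaction. Workshop paper, 2015.
4. F. Fang, P. Stone, and M. Tambe. When security games go green: Designing defender strategies to prevent poaching and illegal fishing. In *IJCAI*, 2015.
5. T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.
6. J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *EC*, 2014.
7. J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
8. M. A. Müller and L. Grüne. Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70, 2016.
9. T. H. Nguyen, R. Yang, A. Azaria, S. Kraus, and M. Tambe. Analyzing the effectiveness of adversary modeling in security games. In *AAAI*, 2013.
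10. S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27, 2017.
11. L. Schwenkel, D. Briem, M. A. Müller, and F. Allgöwer. On discount functions for economic model predictive control without terminal conditions. arXiv:2405.14361, 2024.
12. L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer. Linearly discounted economic MPC without terminal conditions for periodic optimal operation. arXiv:2205.03118, 2022.
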